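# The Variance Cost of Model Error in Multimodal Debiased Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A multimodal regression often summarizes the primary modality by a few basis coefficients, and leaves unspecified both the effect of the auxiliary modalities and the error of the basis expansion. We ask how much variance this model error costs. The variance formula of orthogonalized kernel debiased machine learning assigns it no cost, which we show is exact only for special designs. Our main result is that convexity of the design makes the formula correct up to a constant. For polynomial bases of degree $s$, and designs that are convex measures of index $\nu$, the inflation of the largest variance is bounded if and only if $\nu>2s+1$. The bound depends on neither the auxiliary dimension nor the strength of the dependence between the modalities. It needs no smoothness, and holds even when their maximal correlation equals one. For log-concave designs and a linear basis in $p$ variables, the worst inflation lies between $(p-1)/3$ and $Cp^2$. As a consequence, in any log-concave two-block Gibbs sampler, the autocorrelation time of a scalar block is determined by its lag-one autocorrelation up to a universal factor.

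## 1 Introduction

A multimodal study records several kinds of measurements on each subject. Usually one kind, $X$, is the object of interest, and the others, $Z$, serve for adjustment. Dai and Li (2021) studied this situation through the model $Y=f_0(X)+g_0(Z)+U$. Their distinctive step is to write $f_0=\Phi^\top\theta_0+\delta_0$ for a fixed basis $\Phi$, and to let the model error $\delta_0$ remain of order one. They report the asymptotic variance $\sigma^2\Sigma^{-1}$ for $\theta_0$, where $\Sigma$ is the residual covariance of $\Phi(X)$ given $Z$. This is also the variance in the partially linear model, which has no model error (Chernozhukov et al., 2018).

Our question is what the model error really costs. The auxiliary modalities may predict $\Phi(X)$ poorly, and yet predict $\Phi(X)^\top\theta+\delta(X)$ very well for some $\delta$. For instance, if the sign of a centered scalar $X$ is a function of $Z$, then the linear coefficient is not identified, although $\Sigma$ can be far from zero. The matrix $\Sigma$ comes from finitely many regressions, whereas the true information involves a search over all $\delta$. It is not clear that the first can control the second, especially when $Z$ has many coordinates and depends strongly on $X$.

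In this article, we show that it does under a shape condition alone. If $(X,Z)$ is log-concave, or more generally a convex measure in the sense of Borell (1975) with index above $2s+1$, then the model error inflates the largest variance by a bounded factor. This factor is free of the dimension of $Z$ and of the strength of the dependence. The threshold $2s+1$ is exact: at the threshold, the information can be singular while $\Sigma$ is invertible.

These results differ from the existing theory of additive models. That theory separates the components by assuming bounds on the design density (Stone, 1985), or a maximal correlation below one (Wahl, 2014; van de Geer and Muro, 2014), and its constants depend on those quantities. Both assumptions can fail in our setting. Yu, Mammen and Park (2011) compared information bounds under different models for the nuisance function, whereas we bound the ratio of two information bounds uniformly over designs.

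The closest mathematical work concerns Gibbs samplers, whose link with maximal correlation is due to Liu, Wong and Kong (1994). Ascolani, Lavenant and Zanella (2024) obtained contraction rates for smooth, strongly log-concave targets in terms of a condition number. Kook and Vempala (2026) proved a spectral gap of order at least $1/(k^3C_{\rm PI})$ for coordinate hit-and-run on a convex body in $\mathbb R^k$ that contains a unit ball and has Poincaré constant $C_{\rm PI}$. Our inequalities involve no condition number, inradius or total dimension. They cover heavy tails, and they apply to samplers that have no spectral gap. We borrow the concavity of local overlaps from Kannan, Lovász and Simonovits (1997). Our radial integrations are in the spirit of the weighted Poincaré inequalities of Bobkov and Ledoux (2009) and of Kook and Vempala (2026).

Section 2 sets up the model, and Section 3 identifies the information under model error. Section 4 contains the main results. Section 5 compares them with stronger statements that fail, and Section 6 discusses what remains open. The proofs are in the Appendix.

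## 2 Model

Let $X\in\mathbb R^p$ be the primary modality, and let $Z\in\mathbb R^{p'}$ collect the auxiliary modalities. We call the law of $(X,Z)$ the design. We observe $N$ independent copies of $(X,Z,Y)$, where

$$Y=\Phi(X)^\top\theta_0+\delta_0(X)+g_0(Z)+U, \tag{1}$$

and $U\sim\mathcal N(0,\sigma^2)$ is independent of $(X,Z)$. The vector $\Phi$ is an orthonormal basis of the centered polynomials in $X$ of total degree at most $s$, with the intercept absorbed in $g_0\in L^2(Z)$. The model error satisfies the decomposition orthogonality of Dai and Li (2021):

$$\delta_0\in\mathcal H_\delta=\{\delta\in L^2(X):\ \mathbb E\delta(X)=0,\ \mathbb E[\Phi(X)\delta(X)]=0\}.$$

Nothing below changes if $\mathcal H_\delta$ is replaced by a dense subspace, such as an orthogonalized Matérn space. Write $r_0(Z)=\mathbb E[\Phi(X)\mid Z]$, $V=\Phi(X)-r_0(Z)$ and $\Sigma=\mathbb E(VV^\top)$. We assume that the design has a Lebesgue density, so $\Sigma$ is invertible.

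We use $|\cdot|$ for the Euclidean norm of a vector and the volume of a set, $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $e_1,\dots,e_p$ for the standard basis.

## 3 Information under Model Error

### 3.1 Orthogonality

Let $\Pi$ be the $L^2$ projection onto the closure of $\mathcal H_\delta+L^2(Z)$. Put $\widetilde V=\Phi-\Pi\Phi$ and $J=\mathbb E(\widetilde V\widetilde V^\top)$. Equivalently,

$$\theta^\top J\theta=\inf_{\delta\in\mathcal H_\delta,\ g\in L^2(Z)}\|\Phi(X)^\top\theta+\delta(X)+g(Z)\|_2^2 . \tag{2}$$

When the design is known, the score for $\theta_0$ is $\Phi U/\sigma^2$ and the nuisance scores are $(\delta+g)U/\sigma^2$. The efficient information is therefore $J/\sigma^2$ (Bickel et al., 1993). No regular estimator has asymptotic variance below $\sigma^2J^{-1}$, and no regular $\sqrt N$-consistent estimator exists if $J$ is singular (van der Vaart, 1991).

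Dai and Li (2021) use the score $\psi=[Y-\Phi^\top\theta-g(Z)-\delta(X)][r(Z)-\Phi]$.

**Proposition 1.** *We have $J\preceq\Sigma$, and the following are equivalent: (i) $\psi$ is Neyman orthogonal in $(r,g,\delta)$; (ii) every entry of $\mathbb E[r_0(Z)\mid X]$ lies in the span of $\Phi$; (iii) $J=\Sigma$.*

Condition (ii) holds for Gaussian designs, but it fails in general, as the examples in Theorems 1 and 2 show. Thus Proposition 1 of Dai and Li (2021) needs an additional hypothesis, without which their variance lies below the information bound. We measure the discrepancy by the inflation factor

$$\Gamma=\frac{\lambda_{\min}(\Sigma)}{\lambda_{\min}(J)}\in[1,\infty].$$

This is the largest variance of a unit contrast of $\theta_0$ with model error, divided by the largest variance without it.

### 3.2 Iterative procedure

The algorithm of Dai and Li (2021) alternates between fitting $\delta+g$ to the residual $Y-\Phi^\top\theta$ and solving the score equation for $\theta$. The same two matrices govern its speed.

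**Proposition 2.** *With expectations in place of sample averages, and without penalties, the iterates satisfy*
$$\theta^{(t)}-\theta_0=(I-\Sigma^{-1}J)(\theta^{(t-1)}-\theta_0).$$

## 4 Bounds on the Variance Inflation

### 4.1 Convex designs

We use two conditions.

**(C1)** $\mathbb EX=0$, $\operatorname{Cov}(X)=I_p$ and $\mathbb E|X|^{2s}<\infty$.

**(C2)** The design is a convex measure of index $\nu\in(0,\infty]$. For finite $\nu$, this means that its density is $\mu=W^{-(p+p'+\nu)}$ for a convex function $W:\mathbb R^{p+p'}\to(0,\infty]$. For $\nu=\infty$, it means that $\mu$ is log-concave.

The standardization in (C1) loses nothing, since affine changes of $X$ leave $\Gamma$ unchanged. The classes in (C2) grow as $\nu$ decreases. They contain the uniform laws on convex bodies and the Student laws with at least $\nu$ degrees of freedom. The simulation designs of Dai and Li (2021) are linear images of uniform vectors, so they are log-concave.

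Define
$$\lambda=\min_{|u|=1}\mathbb E\operatorname{Var}(u^\top X\mid Z).$$
The span of $\Phi$ contains the linear functions, so $\lambda_{\min}(J)\le\lambda_{\min}(\Sigma)\le\lambda\le1$.

**Theorem 1.** *Let $p,s\ge1$.*

*(i) Suppose (C1) and (C2) hold with $\nu>2s+1$. There is a constant $C$, depending only on $(p,s,\nu)$, such that for all $f\in L^2(X)$ and $g\in L^2(Z)$,*

$$\inf_{a\in\mathbb R}\mathbb E\big[(1+|X|)^s\,|f(X)-a|\big]\le C\lambda^{-1/2}\,\|f(X)+g(Z)\|_2 . \tag{3}$$

*Moreover, $\lambda_{\min}(J)\ge\lambda/C$, and hence $\Gamma\le C$.*

*(ii) If $\nu\le2s+1$, there is a design satisfying (C1) and (C2), with $p'=1$, for which $J$ is singular.*

Appendix A.3 contains the proof. Part (i) extends in two ways. First, (3) applies to every basis of growth at most $|x|^s$, including Fourier and B-spline bases. Second, the bound on $\Gamma$ persists if the density is within a factor $L$ of one satisfying (C2), with a constant that also depends on $L$. Indeed, both sides of (3), the covariance of $X$, and $\lambda$ then change by bounded factors.

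The conclusion is simplest for one primary variable.

**Corollary 1.** *Let $p=s=1$, and suppose (C1) and (C2) hold with $\nu>3$. There is a constant $C$, depending only on $\nu$, with the following properties.*

*(a) The iteration in Proposition 2 multiplies the error by at most $1-1/C$ at each step.*

*(b) Let $X_1,X_2,\dots$ be the stationary chain obtained by alternately sampling $Z\mid X$ and $X\mid Z$, and let $\varrho$ be its lag-one autocorrelation. Then*

$$\frac{1+\varrho}{1-\varrho}\le\lim_{N\to\infty}\frac1N\operatorname{Var}\Big(\sum_{t=1}^NX_t\Big)\le C\,\frac{1+\varrho}{1-\varrho}.$$

### 4.2 Log-concave designs

For log-concave designs, we obtain an $L^2$ inequality with an explicit dependence on $p$.

**Theorem 2.** *(i) Suppose (C1) holds and the design is log-concave. There is a universal constant $C$ such that for all $f\in L^2(X)$ and $g\in L^2(Z)$,*

$$\inf_{a\in\mathbb R}\mathbb E\,\frac{[f(X)-a]^2}{p^2+|X|^2}\le\frac C\lambda\,\|f(X)+g(Z)\|_2^2 . \tag{4}$$

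*Consequently $\Gamma\le C_sp^2$, where $C_s$ depends only on $s$.*

*(ii) For $s=1$ and every $p\ge2$, there is a log-concave design with $X$ standard normal, $p'=1$ and $\Gamma\ge(p-1)/3$.*

The proof, in Appendix A.4, uses the Kannan–Lovász–Simonovits (KLS) inequality of Bizeul, Klartag and Lehec (2026, Theorem 1.1). It states that every log-concave vector $\xi$ and locally Lipschitz function $F$ satisfy

$$\operatorname{Var}F(\xi)\le C\,\|\operatorname{Cov}\xi\|_{\rm op}\,\mathbb E|\nabla F(\xi)|^2 \tag{5}$$

for a universal $C$. Using Klartag (2023) instead would add a factor $\log(p+1)$ to (4). Theorem 1 uses neither result.

## 5 Comparison with Alternative Bounds

### 5.1 Maximal correlation

The usual route to a bound on $J^{-1}$ is an inequality $\operatorname{Var}f(X)\le C\|f+g\|_2^2$, which says that the maximal correlation is below one. This route is unavailable even for log-concave laws in the plane.

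**Proposition 3.** *There is a log-concave design with $p=p'=1$ such that, for every $\beta\in[0,2)$,*

$$\sup_{f,g}\ \frac{\inf_a\mathbb E\{[f(X)-a]^2(1+|X|)^{-\beta}\}}{\|f(X)+g(Z)\|_2^2}=\infty .$$

Thus the power of $|X|$ in (4) cannot be lowered. The case $\beta=0$ shows that the maximal correlation equals one for this design, although $\Gamma$ is bounded by Theorem 1.

### 5.2 Individual coefficients

The factor $\Gamma$ compares the largest variances. When $p\ge2$, no such comparison holds coefficient by coefficient.

**Proposition 4.** *For $p=2$, $s=1$ and every $\epsilon>0$, there is a log-concave design with $(\Sigma^{-1})_{11}\le2$ and $(J^{-1})_{11}\ge1/(2\epsilon^2)$.*

In this example, the model error passes the poor identification of the second coefficient on to the first. What Theorem 1 guarantees for each coefficient is $(J^{-1})_{jj}\le C\|\Sigma^{-1}\|_{\rm op}$.

## 6 Discussion

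**(A) What is settled.** For a fixed primary dimension and basis degree, Theorem 1 determines exactly which classes of convex designs have a bounded cost of model error. In those classes, $\lambda_{\min}(J)$ has the same order as $\lambda$, however many auxiliary variables there are. The search over all $\delta$ in (2) can thus be replaced, up to a constant, by the $p$ regressions of the coordinates of $X$ on $Z$.

**(B) What is not settled.** Theorem 2 leaves a gap between $p$ and $p^2$, which we have not closed. We have not evaluated the constants, so the results give the order of a standard error but no numerical correction to it. Finally, the results concern the information bound and the population iteration. Attaining the bound with an estimated design requires the score based on $\widetilde V$, together with rate conditions on the nuisance estimators.

## Appendix A Proofs

### A.1 Proofs of Propositions 1 and 2

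Since $\Pi r_0=r_0$, we have $\widetilde V=V-\Pi V$. Hence $J=\Sigma-\mathbb E[\Pi V(\Pi V)^\top]$. As $V\perp L^2(Z)$, the equality $J=\Sigma$ holds exactly when $V\perp\mathcal H_\delta$.

The derivatives of $\mathbb E\psi$ in $r$ and in $g$ vanish at the truth. Its derivative in a direction $\delta\in\mathcal H_\delta$ is
$$\mathbb E[V\delta(X)]=-\mathbb E\{\delta(X)\,\mathbb E[r_0(Z)\mid X]\}.$$
This proves Proposition 1.

In the iteration, the nuisance fit is
$$\Pi(Y-\Phi^\top\theta^{(t-1)})=\delta_0+g_0-(\Pi\Phi)^\top(\theta^{(t-1)}-\theta_0).$$
The score equation then gives $\Sigma(\theta^{(t)}-\theta_0)=\mathbb E[V(\Pi\Phi)^\top](\theta^{(t-1)}-\theta_0)$. Proposition 2 follows because $\mathbb E[V(\Pi\Phi)^\top]=\mathbb E(V\Phi^\top)-\mathbb E(V\widetilde V^\top)=\Sigma-J$. ∎

### A.2 Auxiliary lemmas

The plan is to show that the conditional law of $Z$ changes slowly in $x$ at the scale $\sqrt\lambda$, and then to replace $f$ by a function whose gradient is controlled. We use three standard facts about a convex function $F$ with values in $[0,\infty]$ (Borell, 1975; Brascamp and Lieb, 1976).

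**(F1)** If $z\in\mathbb R^k$ and $a>k$, then $x\mapsto[\int F(x,z)^{-a}dz]^{-1/(a-k)}$ is convex. Likewise, marginals of log-concave functions are log-concave.

**(F2)** If a measure $m$ on $\mathbb R^k$ has density $F^{-(k+n)}$ with $n>0$, then for convex sets $A,B$ and $\tau\in(0,1)$,
$$m\big((1-\tau)A+\tau B\big)^{-1/n}\le(1-\tau)\,m(A)^{-1/n}+\tau\, m(B)^{-1/n}.$$
In particular, $m((1-\tau)A+\tau B)\ge\min\{m(A),m(B)\}$.

**(F3)** If $a>k$ and $0<\int_{\mathbb R^k}F^{-a}<\infty$, then $\inf F>0$ and the sublevel sets of $F$ are bounded.

Assume (C2) with $3\le\nu<\infty$, take $W$ lower semicontinuous, and put $n=p+\nu$. For $y=(z,t)$, define the slice $K(y)=\{x:W(x,z)<t\}$. On the convex set where $K(y)\neq\emptyset$, define
$$m(dy)=(p'+n)\,t^{-(p'+n+1)}\,dz\,dt.$$
The design is the $(x,z)$-marginal of $\mathbf 1\{x\in K(y)\}\,dx\,m(dy)$, so $\int|K|\,dm=1$. Fact (F2) applies to $m$, and

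$$K((1-\tau)y+\tau y')\supset(1-\tau)K(y)+\tau K(y'). \tag{6}$$

Let $\gamma(h)=m\{y:h\in K(y)-K(y)\}$. This function is even, and $\gamma^{-1/n}$ is convex by (6) and (F2). The inequality $|K-K|\le4^p|K|$ of Rogers and Shephard (1957) gives $1\le\int\gamma\le4^p$. By (F3), the total mass of $m$ is finite. We denote it by
$$T=\gamma(0)=\int\sup_x\mu(x,z)\,dz.$$

Let $x^*(z)$ be the minimizer of $W(\cdot,z)$ of smallest norm, which exists for almost every value of $Z$. It belongs to every nonempty slice $K(z,t)$. Therefore

$$\Delta=X-x^*(Z)\ \text{ has a density bounded by }\gamma. \tag{7}$$

**Lemma 1.** *Let $p=1$. There are universal constants $c,C$ such that:*

*(a) $\gamma(h)\le CT(1+T|h|)^{-4}$ and $\gamma(c/T)\ge0.9\,T$;*

*(b) $T\le C[\mathbb E\operatorname{Var}(X\mid Z)]^{-1/2}$;*

*(c) $\mathbb P(|X-a(Z)|\le r)\le2rT$ for every measurable function $a$ and every $r>0$.*

*Proof.* Here $\int_0^\infty\gamma=\int|K|\,dm=1$, and $\gamma^{-1/4}$ is convex because $n\ge4$. If $\gamma(h_1)\le0.9\,T$ for some $h_1>0$, convexity gives
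$$\gamma(h)\le CT(1+|h|/h_1)^{-4}\quad\text{for all }h.$$
Since $h\gamma(h)\le1$, we may take $h_1=2/T$. Integrating the display also shows that every such $h_1$ satisfies $1\le CTh_1$. This proves (a).

By (7), $\mathbb E\operatorname{Var}(X\mid Z)\le\mathbb E\Delta^2\le\int h^2\gamma(h)\,dh\le C/T^2$, which is (b). Part (c) follows from $T=\int\sup_x\mu\,dz$. ∎

Let $\pi$ be the density of $X$, and define the overlap
$$\Lambda(x,r)=\int\inf_{|h|\le r}\mu(x+h,z)\,dz\ \le\ \pi(x).$$

**Lemma 2.** *There are universal constants $c,C$ such that $r_1=c\sqrt\lambda$ satisfies*
$$\int\Lambda(x,r_1)\,dx\ge\exp\{-C(p+\nu)^2/\nu\}.$$

*Proof.* The function $G=(\gamma/T)^{-1/n}$ is convex and $G(0)=1$. Let $\tau=32^{-n/\nu}$. Where $G(h)>1/\tau$, we have $G(\tau h)\le1+\tau G(h)\le2\tau G(h)$, so $\gamma(h)\le(2\tau)^n\gamma(\tau h)$. By (7),
$$\mathbb P\{G(\Delta)>1/\tau\}\le(2\tau)^n\tau^{-p}4^p\le8^n\tau^\nu\le1/4 .$$

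For a unit vector $u$, the law of $(u^\top X,Z)$ satisfies (C2) by (F1). Lemma 1(b,c) gives $\mathbb P(|u^\top\Delta|\ge c_1\sqrt\lambda)\ge1/2$ for a universal $c_1$. Thus the bounded vector $\Delta'=\Delta\mathbf 1\{G(\Delta)\le1/\tau\}$ satisfies $\mathbb E|u^\top\Delta'|\ge c_1\sqrt\lambda/4$.

By the law of large numbers, uniformly over the unit sphere, there are $h_1,\dots,h_k$ with $\gamma(h_j)\ge\tau^nT$ and
$$k^{-1}\sum_j|u^\top h_j|\ge c_1\sqrt\lambda/5\quad\text{for all unit }u.$$
Comparing support functions, the set $A=k^{-1}\sum_j[-h_j/2,h_j/2]$ contains the closed ball $B(0,2r_1)$, where $r_1=c_1\sqrt\lambda/20$. Let $\mathcal Y$ be the convex set of $y$ such that $K(y)$ contains a translate of $A$. Repeated use of (6) and (F2) gives $m(\mathcal Y)\ge\min_j\gamma(h_j)\ge\tau^nT$.

Put $K^-(y)=\{x:B(x,r_1)\subset K(y)\}$. If $y\in\mathcal Y$ and $y'$ is arbitrary, then (6) shows that $K^-((y+y')/2)$ contains a translate of $K(y')/2$. For $v>0$, the set $\{y':|K(y')|>v\}$ is convex by the Brunn–Minkowski inequality. Hence (F2) yields
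$$m\{|K^-|>2^{-p}v\}\ge\min\big(\tau^nT,\ m\{|K|>v\}\big)\ge\tau^n\,m\{|K|>v\}.$$
Integrating over $v$ gives $\int\Lambda(x,r_1)\,dx=\int|K^-|\,dm\ge2^{-p}\tau^n$. ∎

Let $\Omega$ be the interior of $\{\pi>0\}$. For $x\in\Omega$, let $Q_x$ be the law with density $\mu(x,\cdot)/\pi(x)$. For a unit vector $u$, define its speed in total variation by
$$\kappa(x,u)=\liminf_{h\downarrow0}h^{-1}\operatorname{TV}(Q_x,Q_{x+hu}).$$

The next lemma also allows $\nu=\infty$. Set $\Psi(x,r)=\Lambda(x,r)^{-1/n}$ for finite $\nu$, and $\Psi(x,r)=-\log\Lambda(x,r)$ for $\nu=\infty$. Write $\Psi(x)=\Psi(x,0)$. If $F$ is convex, then $\sup_{|h|\le1}F(x+rh,z)$ is convex in $(x,r,z)$. So (F1) shows that $\Psi$ is jointly convex.

**Lemma 3.** *Suppose $\Psi(x_0,r_*)\le b<\infty$ with $r_*>0$, and set*
$$D(x)=b-\Psi(x)+(x-x_0)^\top\nabla\Psi(x)\ \ge\ b-\Psi(x_0)\ \ge\ 0.$$
*Then $x\mapsto Q_x$ is locally Lipschitz in total variation on $\Omega$. Wherever $\Psi$ is differentiable, for all unit $u$,*
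$$\kappa(x,u)\le\frac{nD(x)}{r_*\Psi(x)}\ \text{ if }\nu<\infty,\qquad \kappa(x,u)\le\frac{D(x)}{r_*}\ \text{ if }\nu=\infty .$$

*Proof.* Let $|x-x'|=\tau r_*$ with $\tau$ small, and let $v$ be whichever of $x,x'$ has the larger density. Then $1-\operatorname{TV}(Q_x,Q_{x'})\ge\Lambda(v,\tau r_*)/\pi(v)$, so
$$\operatorname{TV}(Q_x,Q_{x'})\le\log\{\pi(v)/\Lambda(v,\tau r_*)\}.$$
The right side equals $\Psi(v,\tau r_*)-\Psi(v)$ if $\nu=\infty$. Otherwise it is at most $n/\Psi(v)$ times this difference. By joint convexity,
$$\Psi(v,\tau r_*)-\Psi(v)\le(1-\tau)\,\Psi\Big(v+\frac{\tau(v-x_0)}{1-\tau}\Big)+\tau b-\Psi(v).$$
This is $O(\tau)$ locally uniformly on $\Omega$. It equals $\tau D(x)+o(\tau)$ if $\Psi$ is differentiable at $x$, since both arguments of $\Psi$ on the right lie within $O(\tau)$ of $x$. ∎

The next lemma gains one power over the tail index $\nu$. This gain produces the exact threshold in Theorem 1.

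**Lemma 4.** *Assume (C1), $3\le\nu<\infty$ and $0\le\beta<\nu+1$. Then for each $i$,*
$$\mathbb E[(1+|X|)^\beta\,\kappa(X,e_i)]\le C(p,\nu,\beta)\,\lambda^{-1/2}.$$

*Proof.* Apply the slice construction with $X_i$ as the primary variable and all other coordinates as auxiliary. In this proof, $K,m,\gamma,T$ refer to that construction. We view its slices as segments in $\mathbb R^p$ parallel to $e_i$. Lemmas 2 and 1(a) give
$$c\le\int\Lambda(x,r_1)\,dx\le\int(|K|-2r_1)_+\,dm=\int_{2r_1}^\infty\gamma\le C(1+Tr_1)^{-3}.$$
Hence $T\le C\lambda^{-1/2}$. Also $T\ge3/16$, by Lemma 1(c) and $\mathbb P(|X_i|\le2)\ge3/4$.

We divide the segments that meet $\{|x|\ge R\}$ into three groups.

- Those shorter than $c/T$ have mass at most $T/10$, by Lemma 1(a).
- Those longer than $R/2$ have mass at most $2/R$, since $\int|K|\,dm=1$.
- The others lie in $\{|x|\ge R/2\}$, so their mass is at most $(T/c)\,\mathbb P(|X|\ge R/2)\le4pT/(cR^2)$.

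For a suitable $R=R(p)$, the total is at most $T/4$.

Fix $v\in\{\pm e_1,\dots,\pm e_p\}$. Let $H_\ell=\{x:v^\top x>\ell\}$ and $T(\ell)=m\{K\cap H_\ell\ne\emptyset\}$. We have shown that $T(-R)\ge3T/4$ and $T(R)\le T/4$. By (F2), $T(\ell)^{-1/(\nu+1)}$ is convex in $\ell$. Therefore
$$T(\ell)\le CT(1+\ell)^{-\nu-1}\quad\text{for }\ell\ge0.$$

A segment and its translate by $he_i$ have a symmetric difference of length at most $2h$. Consequently,
$$\iint\big|(\mu\mathbf 1_{H_\ell})(x+he_i,z)-(\mu\mathbf 1_{H_\ell})(x,z)\big|\,dx\,dz\le2hT(\ell).$$
Since $\pi(x)\operatorname{TV}(Q_x,Q_{x'})\le\int|\mu(x,z)-\mu(x',z)|\,dz$, Fatou's lemma gives $\mathbb E[\kappa(X,e_i)\mathbf 1_{H_\ell}(X)]\le2T(\ell)$. In the same way, $\mathbb E\kappa(X,e_i)\le2T$. Summing over $v$ and over $\ell=1,2,4,\dots$ proves the lemma. ∎

**Lemma 5.** *Suppose $x\mapsto Q_x$ is locally Lipschitz in total variation and $g$ is bounded. Let $\eta(x)^2=\int[f(x)+g(z)]^2Q_x(dz)$. There is a bounded, locally Lipschitz function $M$ on $\Omega$ such that, for almost every $x$ and all unit $u$,*
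$$|M(x)-f(x)|\le3\eta(x),\qquad|u^\top\nabla M(x)|\le12\,\eta(x)\,\kappa(x,u).$$

*Proof.* We take the interquartile mean of $-g(Z)$ under $Q_x$. Let $L=\sup|g|$, $F_x(t)=Q_x(-g\le t)$ and $\chi(v)=\min\{1,(2v-1/2)_+\}$, and set
$$M(x)=L-\int_{-L}^L\chi(F_x(t))\,dt.$$
This is the mean of the distribution function $\chi\circ F_x$. It is locally Lipschitz because $\chi$ is 2-Lipschitz.

Let $I=[f(x)-3\eta(x),f(x)+3\eta(x)]$. By Chebyshev's inequality, $F_x\le1/9$ to the left of $I$, and $F_x\ge8/9$ to its right. Thus $M(x)\in I$. If $\operatorname{TV}(Q_x,Q_{x'})\le1/8$, then $\chi\circ F_x$ and $\chi\circ F_{x'}$ agree outside $I$, since $1/9+1/8<1/4$. Hence $|M(x)-M(x')|\le12\eta(x)\operatorname{TV}(Q_x,Q_{x'})$, which gives the gradient bound. ∎

### A.3 Proof of Theorem 1

For part (i), we may assume $\nu<\infty$, since the classes are nested. By truncation, we may also assume that $g$ is bounded. Put $\varepsilon=\|f(X)+g(Z)\|_2=\|\eta(X)\|_2$. In Steps 1 to 4, constants depend only on $(p,s,\nu)$.

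**Step 1: Choosing a center.** Recall that $\pi=\Psi^{-n}$. Let $a=\inf\Psi>0$ and $L=\{\Psi\le3a\}$, and pick $\bar x$ with $\Psi(\bar x)\le2a$. By convexity,
$$\{\Psi\le ta\}\subset\bar x+t(L-\bar x)\quad\text{for }t\ge1.$$
Summing over dyadic $t$ gives $c\le a^{-n}|L|\le C$. Since $\nu>2$, it also gives
$$1\le\mathbb E[u^\top(X-\bar x)]^2\le C\,(\text{width of }L\text{ in direction }u)^2 .$$
So the convex set $L$ contains a ball $B(x_1,c)$. Moreover, $|L|^{-1}\int_L|x|^2dx\le C\,\mathbb E|X|^2\le C$, which for a convex set implies $L\subset B(0,C)$. It follows that $c\le a\le C$ and

$$\Psi(x)\ge c(1+|x|). \tag{8}$$

Lemma 2, the bound $\Lambda\le\pi$ and Chebyshev's inequality provide a point $x_2$ with $|x_2|\le C$ and $\Psi(x_2,r_1)\le C$. Put $x_0=(x_1+x_2)/2$ and $r_*=r_1/2$. By joint convexity, there are constants $b$ and $\rho>0$ such that $\Psi(x)\le\Psi(x,r_*)\le b$ on $B(x_0,2\rho)$.

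We move the origin to $x_0$. This changes only the constants in (8), in Lemma 4 and in (3). Lemmas 3 and 5 now apply.

**Step 2: Bounding the central part.** On $B=B(0,\rho)$, we have $c\le\Psi\le C$ and $|\nabla\Psi|\le C$. Hence $\pi\ge c$ and $|\nabla M|\le C\eta/r_*$ there. Let $\bar M$ be the Lebesgue average of $M$ over $B$. The $L^1$ Poincaré and trace inequalities on a ball give

$$\int_B|M-\bar M|+\int_{\partial B}|M-\bar M|\le C\int_B|\nabla M|\le C\varepsilon/r_* . \tag{9}$$

**Step 3: Bounding the outer part.** For $x\in\Omega\setminus B$, define
$$\zeta(x)=|x|^{s+1}\int_1^\infty\alpha^{s+p-1}\frac{\pi(\alpha x)}{\pi(x)}\,d\alpha .$$
Integrate the derivative of $M$ along rays from the origin. Fubini's theorem and (8) give

$$\int_{\Omega\setminus B}|x|^s|M-\bar M|\,\pi\le C\int_{\partial B}|M-\bar M|+\int_{\Omega\setminus B}\zeta\,|\nabla M|\,\pi . \tag{10}$$

For $\alpha\ge1$, the tangent inequality at $x$ reads
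$$\Psi(\alpha x)\ge\alpha\Psi(x)+(\alpha-1)[D(x)-b].$$
By (8) and $|x|\ge\rho$, we also have $(\alpha-1)b\le C\Psi(\alpha x)$. With $d=D(x)/\Psi(x)\ge0$, it follows that $\Psi(\alpha x)\ge c\Psi(x)[\alpha+(\alpha-1)d]$. Therefore
$$\zeta(x)\le C|x|^{s+1}\int_1^\infty[\alpha+(\alpha-1)d]^{s-\nu-1}d\alpha\le\frac{C|x|^{s+1}}{1+d}.$$

Write $\kappa_i=\kappa(\cdot,e_i)$. Lemma 3 gives $\kappa_i\le nd/r_*$, so
$$\zeta^2\kappa_i^2\le Cr_*^{-1}|x|^{2s+2}\kappa_i .$$
Because $2s+2<\nu+1$, Lemma 4 yields $\int_{\Omega\setminus B}\zeta^2\kappa_i^2\,\pi\le C/\lambda$. Since $|\nabla M|\le12\eta\sum_i\kappa_i$, the Cauchy–Schwarz inequality bounds the last term of (10) by $C\varepsilon/\sqrt\lambda$.

**Step 4: Bounding the information.** By (8), $\mathbb E(1+|X|)^{2s}\le C$. Hence Lemma 5 gives $\mathbb E[(1+|X|)^s|f-M|]\le C\varepsilon$. Together with (9), (10) and $\lambda\le1$, this proves (3).

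Let $|\theta|=1$ and $\phi=\Phi^\top\theta$. Since $\mathbb E\phi^2=1$ and $\pi\ge c$ on $B$, the coefficients of the polynomial $\phi$ are bounded by $C$. Thus $|\phi(x)|\le C(1+|x|)^s$. For $f=\phi+\delta$ with $\delta\in\mathcal H_\delta$, we have $\mathbb E[\phi\,(f-a)]=1$ for every constant $a$. So (3) gives $1\le C\lambda^{-1/2}\|f+g\|_2$. By (2), $\lambda_{\min}(J)\ge\lambda/C^2$, and part (i) follows.

**Step 5: Establishing sharpness.** Take
$$\mu(x,z)\propto(1+|x|^2)^{-(p+2s+2)/2}\,\mathbf 1\{|z-x_1|\le1\}.$$
This design satisfies (C2) with $\nu=2s+1$, and hence with every smaller $\nu$. It satisfies (C1) after rescaling $X$. The density of $X_1$ is proportional to $(1+x^2)^{-(2s+3)/2}$.

Let $f_R(x)=\min(x_+,R)^{s+2}$. As $R\to\infty$, we have $\mathbb Ef_R(X_1)=O(1)$ and $\mathbb E[X_1^sf_R(X_1)]\ge c\log R$. Thus $\theta_R=\mathbb E[\Phi(X)f_R(X_1)]$ satisfies $|\theta_R|\ge c\log R$ for large $R$. On the other hand,
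$$\|f_R(X_1)-f_R(Z)\|_2^2\le C\,\mathbb E\big[(1+|X_1|)^{2s+2}\mathbf 1\{|X_1|\le R+1\}\big]\le C\log R .$$
By (2), $\lambda_{\min}(J)\le C/\log R$ for all large $R$. So $J$ is singular. ∎

### A.4 Proof of Theorem 2

Here $\Psi(x,r)=-\log\Lambda(x,r)$ and $a=\inf_x\Psi(x)$. Constants are universal unless marked otherwise. As before, $g$ is bounded and $\varepsilon=\|f+g\|_2$.

**Step 1: Choosing a center.** The design satisfies (C2) with $\nu=3p$, so Lemma 2 gives $\int\Lambda(x,r_1)\,dx\ge e^{-C_1p}$.

For any $\bar x\in\Omega$, convexity gives
$$\int e^{-[\Psi(x)+\Psi(\bar x)]/2}dx\le\int e^{-\Psi((x+\bar x)/2)}dx=2^p.$$
Letting $\Psi(\bar x)\to a$, we get $\mathbb Ee^{[\Psi(X)-a]/2}\le2^p$. Also $\mathbb P(|X|>t)\le C5^pe^{-ct}$, by a $1/2$-net of the sphere and the exponential tails of one-dimensional log-concave laws.

Thus the set $\{x:\Psi(x)\le a+C_2p,\ |x|\le C_2p\}$ has probability at least $1-e^{-C_1p}/2$ when $C_2$ is large. Since $\Lambda\le\pi$, this set contains a point $x_0$ with $\Lambda(x_0,r_1)\ge e^{-C_1p}\pi(x_0)/2$. In particular, $x_0\in\Omega$. Apply Lemmas 3 and 5 with $r_*=r_1$ and $b=\Psi(x_0,r_1)+p$. Then

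$$b\le a+Cp,\qquad D\ge p,\qquad|\nabla M|\le12\,\eta D/r_1 . \tag{11}$$

**Step 2: Constructing a concave weight.** Let $(X,S)$ have density $e^{-t}$ on $\mathcal K=\{(x,t):x\in\Omega,\ t>\Psi(x)\}$. Then $S-\Psi(X)$ is standard exponential and independent of $X$. The point $o=(x_0,b)$ lies in the open convex set $\mathcal K$. Define the concave function
$$w(x,t)=1-\inf\{\alpha>0:(x,t)\in o+\alpha(\mathcal K-o)\}\in[0,1].$$

Fix a point $x$ where $\Psi$ is differentiable. The affine function $(x',t')\mapsto t'-\Psi(x)-(x'-x)^\top\nabla\Psi(x)$ is nonnegative on $\mathcal K$, and it equals $D(x)$ at $o$. Hence $w(x,t)D(x)\le t-\Psi(x)$, and

$$\mathbb E(w^2\mid X)\le2/D(X)^2\le2/p^2 . \tag{12}$$

For a lower bound, integrate over $\tau o+(1-\tau)\mathcal K$ to get
$$\mathbb P(w\ge\tau)\ge(1-\tau)^{p+1}e^{-\tau(b-a)}.$$
Taking $\tau=1/(2p)$ shows that $\mathbb Ew^2\ge c/p^2$.

The density $\int w^2e^{-t}dt/\mathbb Ew^2$ on $\Omega$ is log-concave by (F1). It is at most $C\pi$, so its covariance is at most $CI_p$. Let $\bar M$ be the mean of $M$ under this density. By (5), (11) and (12),

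$$\|w(M-\bar M)\|_2\le C\|w\nabla M\|_2\le C\varepsilon/r_1 . \tag{13}$$

**Step 3: Removing the weight.** Let
$$F(x)=\frac{M(x)-\bar M}{(1+|x-x_0|^2/p^2)^{1/2}},\qquad \dot F(x)=(x-x_0)^\top\nabla F(x).$$
Then $F$ is bounded and $|\dot F|\le p|\nabla M|+|M-\bar M|$.

Along a ray from $o$, with arc length $v$, we have $v\,\partial_vw=w-1$ and $v\,\partial_vt=t-b$. Therefore
$$\partial_v\big(v^{p+1}e^{-t}wF^2\big)=v^pe^{-t}\big[(p+2+b-t)\,wF^2-F^2+2wF\dot F\big].$$
The differentiated function vanishes at both ends of the ray's intersection with $\mathcal K$. At a finite outer end, $w\to0$. On an infinite ray, $t$ grows linearly, because the sublevel sets of $\Psi$ are bounded. Integrating in polar coordinates, and using $S\ge a$ with (11), gives
$$\mathbb EF^2\le Cp\,\mathbb E(wF^2)+2\,\mathbb E|wF\dot F| .$$
By the Cauchy–Schwarz inequality and (13),
$$\|F\|_2\le Cp\|wF\|_2+2\|w\dot F\|_2\le Cp\,\varepsilon/r_1.$$
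Since $|x_0|\le Cp$, $\|f-M\|_2\le3\varepsilon$ and $\lambda\le1$, inequality (4) follows.

**Step 4: Bounding the information.** Let $|\theta|=1$, $\phi=\Phi^\top\theta$ and $f=\phi+\delta$ with $\delta\in\mathcal H_\delta$. Under a log-concave law, the $L^4$ norm of a polynomial of degree $s$ is at most $C_s$ times its $L^2$ norm (Carbery and Wright, 2001). Hence $\mathbb E\phi^4\le C_s$ and $\mathbb E|X|^4\le Cp^2$, so $\mathbb E[\phi^2(p^2+|X|^2)]\le C_sp^2$. The Cauchy–Schwarz inequality and (4) give
$$1=\operatorname{Cov}(\phi,f)^2\le C_sp^2\lambda^{-1}\|f+g\|_2^2.$$
With (2), this proves part (i).

**Step 5: Establishing the lower bound.** Let $X\sim\mathcal N(0,I_p)$ and $q=\sqrt{p-1}$. Set $f(x)=|x+qe_1|^2/2$ and $Z=f(X)+\xi$, where $\xi$ is an independent standard exponential variable. The joint density is proportional to $e^{qx_1-z}\mathbf 1\{z\ge f(x)\}$, which is log-concave. We have $\mathbb E[Xf(X)]=qe_1$ and $\|f(X)-Z+1\|_2=1$. Hence $\lambda_{\min}(J)\le1/(p-1)$.

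Take $\Phi(X)=X$. By symmetry, $\Sigma$ is diagonal and $\Sigma_{jj}=1$ for $j\ge2$. With $y=x+qe_1$, the vector field $v=|y|^2e_1-y_1y$ is orthogonal to $\nabla f$. Gaussian integration by parts therefore shows that
$$A=X^\top v-\operatorname{div}v=(p-1)X_1-q\sum_{j\ge2}(X_j^2-1)$$
has conditional mean zero given $f(X)$, and hence given $Z$. Now $\mathbb E(AX_1)=p-1$ and $\mathbb EA^2=3(p-1)^2$. The Cauchy–Schwarz inequality gives $\Sigma_{11}\ge1/3$, so $\Gamma\ge(p-1)/3$. ∎

### A.5 Proof of Corollary 1

Theorem 1 gives $1/C\le J/\Sigma\le1$, so (a) follows from Proposition 2.

The chain in (b) is reversible, with Dirichlet form $\mathbb E\operatorname{Var}[f(X)\mid Z]$ and $\varrho=1-\Sigma$. By the variational formula of Kipnis and Varadhan (1986) and by (2), the limit equals
$$2\sup_f\frac{\operatorname{Cov}[X,f(X)]^2}{\mathbb E\operatorname{Var}[f(X)\mid Z]}-1=\frac2J-1 .$$
It remains to note that $(1+\varrho)/(1-\varrho)=2/\Sigma-1\ge1/\Sigma$. ∎

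### A.6 Proof of Proposition 3

Let $\mu(x,z)\propto\exp\{-x^2/(1-u)\}$ for $u=z-x\in(0,1)$, and let $\mu=0$ elsewhere. This density is log-concave, since $x^2/(1-u)$ is jointly convex.

Take $f(x)=e^{tx}$ and $g(z)=-e^{tz}$, and let $t\to\infty$. Under the law tilted by $f^2$, the variable $u$ has density proportional to $\sqrt{1-u}\,e^{-t^2u}$, and $X\mid u\sim\mathcal N(t(1-u),(1-u)/2)$. Thus the tilted mean of $(e^{tu}-1)^2$ is $O(t^{-2})$, and the tilted probability of $\{3t/4\le X\le2t\}$ tends to one. Consequently,
$$\|f+g\|_2^2=O(t^{-2})\,\mathbb Ef^2,\qquad \mathbb Ef^2\le e^{t^2}.$$

If $a\le e^{3t^2/4}/2$, then $(f-a)^2\ge f^2/4$ on $[3t/4,2t]$. The weighted expectation in the numerator is then at least $ct^{-\beta}\,\mathbb Ef^2$. For larger $a$, the interval $[-1,0]$ alone contributes at least $ce^{3t^2/2}$. So the ratio is at least $ct^{2-\beta}$, which diverges. ∎

### A.7 Proof of Proposition 4

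Let $X_2$ be standard Laplace, $X_1=|X_2|+\xi$ and $Z=X_2+\epsilon\xi'$. Here $\xi$ is standard exponential, $\xi'$ is standard normal, and $X_2,\xi,\xi'$ are independent. The density of $X$ is $\frac12e^{-x_1}\mathbf 1\{x_1>|x_2|\}$, so the design is log-concave. We may take $\Phi=(X-\mathbb EX)/\sqrt2$.

The symmetry $(X_2,Z)\mapsto(-X_2,-Z)$ makes $\Sigma$ diagonal, and $\Sigma_{11}\ge\operatorname{Var}(\xi)/2=1/2$. The function $|X_2|$ has coefficient vector $e_1/\sqrt2$, and $\big\||X_2|-|Z|\big\|_2\le\epsilon$. By (2), $J_{11}\le2\epsilon^2$. The matrix $J$ is invertible by Theorem 1, and $(J^{-1})_{11}\ge1/J_{11}\ge1/(2\epsilon^2)$. ∎
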